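# On the Optimal Use of Interaction in Locally Private Linear Regression and Contextual Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy, a linear model can be learned with mean absolute deviation (MAD) error $\tilde O(n^{-1/2})$ on every design. This fact led to the first $\tilde O(\sqrt T)$ regret bound for locally private linear contextual bandit without eigenvalue conditions. The known estimators are interactive, and it has been open how much interaction is needed. We show that with $k$ rounds the minimax MAD error is $n^{-(1-2^{-k})/2}$. Every additional round therefore improves the exponent, and $(1+o(1))\log_2\log n$ rounds are necessary and sufficient for the parametric rate. We also determine the minimax regret exponent for every number of batches. Two, three and four batches give $T^{4/5}$, $T^{16/23}$ and $T^{128/205}$, compared with $T^{2/3}$, $T^{4/7}$ and $T^{8/15}$ without privacy. The bounds match up to logarithmic factors already in logarithmic dimension. The lower bounds hold for all mechanisms and rest on nested hidden subspaces with moment-cancelling masks.

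## 1. Introduction

In locally private linear contextual bandit, each user randomizes her context and reward before the learner sees them. The first regret bound for general contexts was $\tilde O(T^{3/4})$ (Zheng et al. 2020). Li, Simchi-Levi and Wang (2024) improved it to $\tilde O(\sqrt T)$ in fixed dimension. They showed that the root mean-square error of private regression cannot beat $n^{-1/4}$, while its *mean absolute deviation* (MAD) error can be $\tilde O(n^{-1/2})$. Chen and Rakhlin (2025) and Chen et al. (2025) then made the dependence on the dimension $d$ polynomial.

All these estimators revise their questions in light of earlier answers. The layered method of Li et al., for instance, takes $2d$ rounds. Those authors proved that one non-interactive mechanism, Laplace noise on the inputs, has MAD error $\Omega(n^{-1/3})$. They took this as evidence against non-interactive mechanisms in general. To our knowledge, no MAD lower bound polynomially above $n^{-1/2}$ was known for general one-round protocols, and none for two or more rounds. Least squares is in fact the standard example of a task that needs no interaction (Smith et al. 2017).

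This paper determines what each round is worth. Let $\alpha$ be the privacy parameter.

1. **Regression.** With $k$ rounds, the minimax prediction error in $L_p$ is $(\alpha\sqrt n)^{-\min\{1/p,\,1-2^{-k}\}}$ (Theorems 1 and 3). For $p>1$, the best exponent is first reached at $\lceil\log_2\frac p{p-1}\rceil$ rounds. For the MAD error, which is $p=1$, no constant number of rounds reaches it.
2. **Bandit.** With $k$ batches, the minimax regret is $\alpha^{-2}(\alpha^2T)^{\gamma_k}$ for an explicit sequence $\gamma_k$ (Theorems 2 and 4). For every $k\ge2$, the exponent $\gamma_k$ is strictly larger than its non-private counterpart.

| $k$ | 1 | 2 | 3 | 4 | unrestricted |
|---|---|---|---|---|---|
| MAD error, locally private | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-7/16}$ | $n^{-15/32}$ | $n^{-1/2}$ |
| Regret, locally private | $T$ | $T^{4/5}$ | $T^{16/23}$ | $T^{128/205}$ | $T^{1/2}$ |
| Regret, non-private (known) | $T$ | $T^{2/3}$ | $T^{4/7}$ | $T^{8/15}$ | $T^{1/2}$ |

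The upper bounds hold in every dimension and are attained in polynomial time. They carry factors polynomial in $d$, $k$, the number of actions and logarithms, which we do not optimize. The lower bounds match them up to such factors once $d\gtrsim k\ln n$ for regression and $d\gtrsim k^2\ln T$ for bandit. In a fixed dimension the lower bounds lose $O(k/d)$ and $O(k^2/d)$, respectively, in the exponent.

We first give the model and review related work. Section 2 presents the negative results, Sections 3 and 4 present the algorithms, and Section 5 lists open questions. All proofs are in the supplementary materials.

### 1.1. Models and definitions

Throughout, $\alpha\in(0,1]$ and $n,T\ge\max\{3,\alpha^{-2}\}$. We write $\mathbb B^d$ for the Euclidean unit ball, $C$ for absolute constants, and $\mathrm{poly}(\cdot)$ for polynomials with absolute coefficients. A randomizer $Q$ is *$\alpha$-private* if $Q(E\mid D)\le e^\alpha Q(E\mid D')$ for all inputs $D,D'$ and events $E$. Messages lie in standard Borel spaces.

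In regression, $n$ users hold i.i.d. pairs $(\phi,y)\in\mathbb B^d\times[-1,1]$ with $\phi\sim\mathcal D$ and $\mathbb E[y\mid\phi]=\phi^\top\theta^*$. Both the design $\mathcal D$ and the parameter $\theta^*\in\mathbb B^d$ are unknown.

**Definition 1.** In each round of a *$k$-round protocol*, the server selects some users who have not yet spoken and assigns an $\alpha$-private randomizer to each. These choices may depend on the *transcript*, which consists of the server's randomness and the messages of earlier rounds. After $k$ rounds the server outputs any function $\hat f$.

The minimax risk over such protocols is
$$\mathfrak R_p(n,k)=\inf\ \sup\ \mathbb E\Big[\big(\mathbb E_{\phi\sim\mathcal D}|\hat f(\phi)-\phi^\top\theta^*|^p\big)^{1/p}\Big],$$
where the supremum is over all laws of $(\phi,y)$ as above. Remark EC.1 shows that letting users speak in several rounds does not change our results on this risk.

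In the bandit problem, contexts $x_1,\dots,x_T$ are i.i.d. from an unknown law. There are $A$ actions and a known feature map $\phi(x,a)\in\mathbb B^d$. The reward $y_t\in[-1,1]$ has conditional mean $\phi(x_t,a_t)^\top\theta^*$. The regret is $\mathbb E\sum_t\Delta(x_t,a_t)$, where
$$\Delta(x,a)=\max_{a'}\phi(x,a')^\top\theta^*-\phi(x,a)^\top\theta^*.$$

**Definition 2.** A *$k$-batch policy* divides the horizon into at most $k$ batches. At the start of a batch, the server uses the transcript to choose the batch length. For each period of the batch it also chooses a randomized action rule $x_t\mapsto a_t$ and an $\alpha$-private randomizer of $(x_t,a_t,y_t)$.

Action rules are frozen along with randomizers because the action is a function of the context. Changing the rule is therefore itself a way to ask a new question.

### 1.2. Related works

**Private linear models.** Duchi and Ruan (2024) characterized locally private regression in one dimension. Chen and Rakhlin (2025) obtained MAD error $\tilde O(n^{-1/2})$ and regret $\tilde O(\sqrt{d^3T}/\alpha)$ with unrestricted interaction. Chen et al. (2025) gave an efficient method with regret $\tilde O(\sqrt{d^5T}/\alpha)$. It weights each sample by $1/\|U\phi\|$ and finds the matrix $U$ by a private iteration. These are regularized $\ell_1$ Lewis weights, whose fixed-point iteration converges in a doubly logarithmic number of steps (Cohen and Peng 2015).

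Our regression upper bound is a round-by-round analysis of that idea. Our main contribution is to show that no protocol does better, for any number of rounds. The bandit upper bound needs new weights and a new exploration step.

**Interaction in local privacy.** Kasiviswanathan et al. (2011), Daniely and Feldman (2019) and Dagan and Feldman (2020) separate one round from many. Dagan and Feldman match moments with a rare mixture component, and they ask for multi-round lower bounds for classification and convex optimization. Joseph et al. (2020) separate $k$ from $k+1$ rounds for pointer chasing. Hiding a moment-matched law along a random direction is due to Diakonikolas et al. (2017). We draw on these ideas. The new ingredient is a moment-matching step that can be composed with itself while the labels remain exactly linear.

**Batched bandit.** Without privacy, $k$ batches give regret $T^{1/(2-2^{1-k})}$ for large $T$. See Perchet et al. (2016) and Gao et al. (2019) for multi-armed bandit, and Zhang et al. (2021) for linear contextual bandit. Our elimination framework follows Foster et al. (2018) and Li et al. (2024).

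## 2. Negative results

### 2.1. Fundamental limits of $k$-round regression

**Theorem 1.** For all $k\ge1$, $d\ge3k+1$ and $p\in[1,\infty)$,
$$\mathfrak R_p(n,k)\ \ge\ \frac{(\alpha\sqrt n)^{-\min\{1/p,\ 1-2^{-k}\}}}{\mathrm{poly}(k,\ln n)\; n^{Ck/d}}.$$

The factor $n^{Ck/d}$ is bounded when $d\ge k\ln n$. Some condition on the dimension is necessary, because for fixed $d$ the $2d$-round method of Li et al. (2024) has MAD error $n^{-1/2+o(1)}$.

### 2.2. Fundamental limits of $k$-batch bandit

Let $\beta_0=1$ and $\beta_1=1/2$, and define
$$\beta_{\ell+1}=\frac{\beta_\ell}2+\max_{1\le j\le\ell}\frac{\beta_{j-1}+\beta_j-2\beta_\ell}{2^{\ell-j+2}},\qquad \gamma_k=\frac1{2-2\beta_k}.\tag{1}$$
Thus $\beta_2=3/8$, $\beta_3=9/32$ and $\beta_4=51/256$. Lemma EC.4 shows that $7/12\le\beta_{\ell+1}/\beta_\ell\le3/4$ for $\ell\ge1$. The non-private exponent is obtained by replacing $\beta_k$ with $2^{-k}$.

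**Theorem 2.** Let $d\ge3k^2$ and $A=2$. Every $k$-batch policy has worst-case regret at least
$$\frac{\alpha^{-2}(\alpha^2T)^{\gamma_k}}{\mathrm{poly}(k,\ln T)\;T^{Ck^2/d}}.$$

### 2.3. Discussion: nested subspaces and masks

With $n$ users, a private protocol learns the mean of a bounded query to accuracy about $\tau=1/(\alpha\sqrt n)$. Place the data at distance $t$ from a random subspace, and let the label depend only on the offset from that subspace. A query chosen without knowing the subspace acts on the offset like a low-degree polynomial. If the offset is centered, the query sees a signal of order $t^2$. One round therefore misses an offset of size $\sqrt\tau$.

We now nest this construction. Suppose the offset has size $s_{j-1}$ and lies within relative distance $t_j$ of another random subspace. Round $j$ sees a label signal of order $s_{j-1}t_j^2$. Setting this equal to $\tau$ gives
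$$s_j=s_{j-1}t_j=\sqrt{\tau s_{j-1}},\qquad\text{so}\qquad s_k=\tau^{1-2^{-k}}.$$

This argument has a gap. Round $j$ can rescale the *unlabeled* offset and see its moments at order $t_j^2\gg\tau$, which would reveal the next subspace too early. We prevent this with a *mask*. With probability about $t_j^2$, the inner offset is replaced by a large decoy, whose law cancels all low-degree information about deeper layers. Decoys obey the linear model. Their total label signal is again $s_{j-1}t_j^2=\tau$, so later rounds cannot use their labels.

Batches have unequal sizes, so we need a general form of the construction. For $1=\tau_0\ge\tau_1\ge\dots\ge\tau_\ell>0$, define $\mathcal E_0=1$ and
$$\mathcal E_\ell=\tau_\ell\max_{1\le j\le\ell}\Big(\frac{\tau_{j-1}\tau_j}{\tau_\ell^2}\Big)^{2^{-(\ell-j+1)}}.\tag{2}$$
If $\tau_1=\dots=\tau_\ell=\tau$, then $\mathcal E_\ell=\tau^{1-2^{-\ell}}$. Let $P_{\mathcal D,\theta}$ be the law with $\phi\sim\mathcal D$, $y\in\{\pm1\}$ and $\mathbb E[y\mid\phi]=\phi^\top\theta$.

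**Proposition 1.** Let $N\ge3$ be odd, $d=\ell N+1$ and $\eta\in(0,1/2]$. There is a random pair $(\mathcal D,\theta)$, with $\mathcal D$ supported on $\mathbb B^d$ and $\theta\in\mathbb B^d$, with the following properties.

(a) Surely $\mathbb E_{\mathcal D}|\phi^\top\theta|\ge\mathcal E_\ell/L$, where $L=\mathrm{poly}(d,1/\eta)\,\tau_\ell^{-16/(N-1)}$.

(b) Take any $b\in[0,1]$ and any $\ell$-round protocol with at most $(\alpha\tau_j)^{-2}$ users in round $j$. The total variation distance between its transcripts under $P_{\mathcal D,b\theta}$ and $P_{\mathcal D,-b\theta}$ has expectation at most $\eta$.

The sequence (1) comes from equalizing regret across batches. Set
$$R=(\alpha^2T)^{\gamma_k},\qquad \tau_j=R^{\beta_j-1}\quad(0\le j\le k).\tag{3}$$
Taking logarithms in (2) shows that
$$(\alpha\tau_k)^{-2}=T,\qquad \mathcal E_{j-1}=R\tau_j^2\quad(1\le j\le k).\tag{4}$$

## 3. Reweighted private regression (RPR)

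### 3.1. Key idea: weights with three terms

We describe the estimator in the bandit setting. Regression is the case $A=1$. The estimator runs for $\ell$ rounds with accuracies $1\ge\tau_1\ge\dots\ge\tau_\ell$. At the start of round $j$ it receives nonempty active sets $\mathcal A_j(x)\subseteq\mathcal A_{j-1}(x)$ and a cost function $c_j(x)\in[0,\tau_j]$. We write
$$\int g=\mathbb E_x\sum_a g(x,a),\qquad \int_j g=\mathbb E_x\sum_{a\in\mathcal A_j(x)}g(x,a).$$

The estimator maintains matrices $I=W_0\preceq W_1\preceq\cdots$ and widths $w_j(x,a)=\|W_j^{-1/2}\phi(x,a)\|\le1$. Round $j$ uses the weight
$$\omega_j(x,a)=\frac{\mathbf 1\{a\in\mathcal A_j(x)\}}{\tau_\ell\,w_{j-1}+\tau_j\,w_{j-1}^2+c_j},\tag{5}$$
which we set to zero where $\phi=0$. The first term of the denominator bounds the sensitivity of the final label query. The second bounds the sensitivity of the current design query. The third limits the regret of collecting labels.

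### 3.2. The algorithm

The algorithm only needs to estimate means. Suppose each user holds a vector with $D$ coordinates and norm at most $v$. Split the users into $D$ groups. A user in group $i$ rounds her $i$th coordinate to $\pm v$ without bias and reports its sign by randomized response. By Hoeffding's inequality,
$$O\big(D^2v^2\ln(2D/\delta)/(\alpha\epsilon)^2\big)\tag{6}$$
users give Euclidean error at most $\epsilon\le v$ with probability $1-\delta$. Each estimate below uses fresh users. Matrices are treated as vectors.

**Algorithm 1: $\mathrm{RPR}_\ell$**

In each round $j=1,\dots,\ell$:

1. Let $M_j=\int\omega_j\phi\phi^\top$. Estimate $W_{j-1}^{-1/2}M_jW_{j-1}^{-1/2}$ to accuracy $1/(2\ell)$. Let $Y_j$ be the Frobenius projection of the estimate onto the positive semidefinite cone. Set $W_j=W_{j-1}+W_{j-1}^{1/2}Y_jW_{j-1}^{1/2}$.

In round $\ell$, also define $G=\big(\sum_{j\le\ell}\omega_j\big)W_{\ell-1}^{-1/2}\phi$ and $H=\lceil\log_2(\ell/\tau_\ell)\rceil$, and run Steps 2 and 3 in parallel with Step 1.

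2. Estimate $Z=\int G\phi^\top$ to accuracy $1$, obtaining $\hat Z$.
3. Let $\mathcal X_{a,0}=\{x:\|G(x,a)\|\le1\}$ and $\mathcal X_{a,h}=\{x:2^{h-1}<\|G(x,a)\|\le2^h\}$ for $1\le h\le H$. Assign a group of users to each pair $(a,h)$. A member with $x\in\mathcal X_{a,h}$ is *forced* to play $a$ and holds the vector $G(x,a)y$. Other members hold $0$. Estimate each group mean to accuracy $1/(A(H+1))$, and let $\hat\zeta$ be the sum of the estimates.

Return $w_\ell$ and $\hat\theta\in\arg\min_{\theta\in\mathbb B^d}\|\hat Z\theta-\hat\zeta\|$.

Steps 1 and 2 use only contexts, so they place no restriction on the action played. By (5), a user's matrix in Step 1 has norm at most $A/\tau_j$, and $\|G\|\le\ell/\tau_\ell$. These bounds always hold, so the algorithm is $\alpha$-private.

By (6), there is $\Lambda=\mathrm{poly}(d,A,\ell,\ln\frac2{\delta\tau_\ell})$ such that all estimates are accurate with probability $1-\delta$, using at most $\Lambda(\alpha\tau_j)^{-2}$ users in round $j$. Group $(a,h)$ needs at most $\Lambda4^h/\alpha^2$ users.

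**Lemma 1 (Utility of RPR).** Suppose all estimates are accurate, and let $K=16d^2A$.

(i) $|\phi(x,a)^\top(\hat\theta-\theta^*)|\le9w_\ell(x,a)$ for all $x,a$.

(ii) $\int\omega_jw_j^2\le2d$ for every $j$. This uses only the accuracy of rounds $1,\dots,j$.

(iii) If $\mathbb E_xc_j(x)\le\tau_j^2$ for every $j\le\ell$, then $\int_\ell w_\ell\le K\mathcal E_\ell$.

Part (iii) matches Proposition 1 for every nondecreasing schedule of round sizes.

### 3.3. Consequences for regression

**Theorem 3.** For all $k,d\ge1$ and $p\in[1,\infty)$,
$$\mathfrak R_p(n,k)\le\mathrm{poly}(d,k,\ln n)\,(\alpha\sqrt n)^{-\min\{1/p,\ 1-2^{-k}\}}.$$

**Remark 1.** Fix $\alpha$ and let $d=\lceil\ln^2n\rceil$. By Theorems 1 and 3, MAD error $n^{-1/2}\mathrm{polylog}(n)$ is attainable in $k$ rounds if and only if $2^{-k}\ln n=O(\ln\ln n)$. The required number of rounds is therefore $\log_2\ln n-\log_2\ln\ln n\pm O(1)$.

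## 4. Batched action elimination

The bandit algorithm runs $k-1$ copies of RPR on disjoint periods, with the accuracies in (3). Round $j$ of each copy takes place in batch $j$.

**Algorithm 2: Batched elimination**

Let $\mathcal A_1(x)$ contain all actions, and let $c_1\equiv1/(KR)$. Give each copy failure probability $1/(kT)$. For $\ell=1,\dots,k-1$, stopping if the horizon ends:

1. Use batch $\ell$ to run round $\ell$ of $\mathrm{RPR}_\ell,\dots,\mathrm{RPR}_{k-1}$ with inputs $\mathcal A_\ell$ and $c_\ell$. A user who is not forced plays any action in $\mathcal A_\ell(x)$.
2. Let $(\hat\theta,w)$ be the output of $\mathrm{RPR}_\ell$, and let $\hat f=\phi^\top\hat\theta$. Set
$$\mathcal A_{\ell+1}(x)=\Big\{a\in\mathcal A_\ell(x):(\hat f+9w)(x,a)\ge\max_{a'\in\mathcal A_\ell(x)}(\hat f-9w)(x,a')\Big\},$$
$$c_{\ell+1}(x)=\frac1{KR}\max_{a\in\mathcal A_{\ell+1}(x)}w(x,a).$$

In the last batch, play any action in $\mathcal A_k(x)$.

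A forced action may already have been eliminated. Such actions helped to shape $W_\ell$ in earlier batches, so the confidence interval needs their labels. The term $c_j$ in (5) keeps this renewed exploration affordable.

**Theorem 4.** Algorithm 2 is a $k$-batch policy with regret at most
$$\mathrm{poly}(d,A,k,\ln T)\cdot\alpha^{-2}(\alpha^2T)^{\gamma_k}.$$

**Remark 2.** Fix $\alpha$ and $A\ge2$, and let $d=\lceil\ln^2T\rceil$. Regret $\sqrt T\,\mathrm{polylog}(T)$ is attainable with $O(\log\log T)$ batches. Since $\beta_k\ge\frac12(7/12)^{k-1}$, it requires at least $1.28\log_2\log T$ batches for large $T$. Without privacy, $\log_2\log T+O(1)$ batches suffice.

## 5. Conclusion and future directions

We have found the optimal exponents of locally private linear regression and contextual bandit for every amount of interaction. Two directions remain open.

### 5.1. Small dimension

For fixed $d$, our lower bound has slack $O(k/d)$ in the exponent, and $2d$ rounds already reach the parametric rate.

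**Question 1.** What is the exact exponent of $\mathfrak R_1(n,k)$ for each fixed pair $(k,d)$?

### 5.2. Large action spaces

Algorithm 2 explores each action separately.

**Question 2.** Can the exponent $\gamma_k$ be attained with logarithmic dependence on $A$? What is the optimal dependence on $d$?

# Supplementary materials

## EC.1. Proofs of lower bounds

In Sections EC.1.1–EC.1.3 the parameters are those of Proposition 1. Define
$$\xi=\frac{\eta}{100\ell^2},\quad \varepsilon=\xi\tau_\ell,\quad m=2\big\lceil22N\varepsilon^{-4/(N-1)}\big\rceil,\quad B=md^2,\quad\kappa=\frac{16d^4B^2}{\xi}.$$
The integer $m$ is even and at least $44$. Since $(m/N)^N\le e^m$,
$$2^{-m}\le(N/m)^{(N-1)/4}\le\varepsilon.\tag{7}$$
We prove Proposition 1 with $L=\kappa^2$, which is at most $\mathrm{poly}(d,1/\eta)\,\tau_\ell^{-16/(N-1)}$.

### EC.1.1. A random shear turns queries into polynomials

Let $1\le d'\le d-N$, and let $r$ be uniform on the unit sphere of $\mathbb R^N$. A *key* is a $d'\times N$ standard Gaussian matrix $S$ conditioned on $\|S\|_F\le d$. As $d'N\le d^2/4$, this event has probability at least $3/4$. Write $\|\cdot\|_S$ for the $L^2$ norm over the key.

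**Lemma EC.1.** Let $g$ be measurable with $|g|\le1$, and let $F(z)=\mathbb E_r\,g(r,z+Sr)$. There is a polynomial $\psi(z)$ of degree at most $m$, whose coefficients are square-integrable functions of $S$, such that
$$\|F(z)-\psi(z)\|_S\le3\varepsilon\qquad\text{for all }z\in\mathbb B^{d'}.$$

*Proof.* Conditioning multiplies $L^2$ norms by at most $\sqrt{4/3}$. It therefore suffices to prove the bound $2\varepsilon$ for an unconditioned Gaussian $S$. In that case $Sr$ is standard Gaussian for each $r$.

Work in $L^2$ of the standard Gaussian measure on $\mathbb R^{d'}$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $m$. Put $g_{r,z}(v)=g(r,z+v)$.

*High degrees.* Let $h_r=(I-\Pi)g_{r,z}$, so that $\|h_r\|\le1$. The vectors $Sr$ and $Sr'$ have cross-covariance $(r^\top r')I$. Mehler's formula gives
$$\big|\mathbb E_S[h_r(Sr)h_{r'}(Sr')]\big|\le|r^\top r'|^m.$$
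Averaging over independent $r,r'$ and using (7),
$$\|\mathbb E_rh_r(Sr)\|_S^2\le\mathbb E(r^\top r')^m=\prod_{i=0}^{(N-3)/2}\frac{2i+1}{m+2i+1}\le\Big(\frac Nm\Big)^{(N-1)/2}\le\varepsilon^2.$$

*Low degrees.* Let $h$ be a polynomial of degree at most $m$ and norm one. Let $\mathsf D_z=z^\top v-z^\top\nabla_v$. A change of variables and Taylor expansion give
$$\langle g_{r,z},h\rangle=\mathbb E_v\big[g(r,v)\,h(v-z)\,e^{z^\top v-\|z\|^2/2}\big]=\sum_{i\ge0}\frac{\langle g_{r,0},\mathsf D_z^ih\rangle}{i!}.$$
The operator $\mathsf D_z$ is $\|z\|$ times the Hermite raising operator in direction $z$. It raises the degree by one and has norm at most $\sqrt{j+1}$ on polynomials of degree at most $j$. For $i>m$, therefore,
$$\frac{\|\mathsf D_z^ih\|}{i!}\le\sqrt{\binom{m+i}{i}\frac1{i!}}\le\frac{2^i}{\sqrt{i!}}\le2^{-i},$$
where we used $i!\ge16^i$ for $i\ge44$. This bound also justifies the termwise integration.

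The $i$th term of the series is linear in $h$ and homogeneous of degree $i$ in $z$. Hence the terms with $i\le m$ define a polynomial $z\mapsto\psi_{r,z}$ of degree at most $m$, with values in the range of $\Pi$, such that
$$\|\Pi g_{r,z}-\psi_{r,z}\|\le2^{-m}\le\varepsilon.$$
Take $\psi(z)=\mathbb E_r\psi_{r,z}(Sr)$ and add the two errors. ∎

### EC.1.2. One layer of the construction

**Lemma EC.2.** For each multi-index $\nu$ with $|\nu|\le m$, there is a signed measure $\lambda_\nu$ on $\mathbb B^{d'}$ such that $\int\psi\,d\lambda_\nu$ is the coefficient of $z^\nu$ in $\psi$, for every polynomial $\psi$ of degree at most $m$. The total variation norms satisfy $\sum_{|\nu|=i}\|\lambda_\nu\|\le B^i$.

*Proof.* We use V. A. Markov's coefficient inequality: if a univariate polynomial of degree at most $m$ is bounded by one on $[-1,1]$, then its $i$th coefficient is at most $m^i/i!$ in absolute value. By the Hahn–Banach and Riesz theorems, this coefficient is represented by a measure on $[-1,1]$ of norm at most $m^i$.

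Take products of these measures and shrink the cube by the factor $\sqrt{d'}$. After renormalization this gives $\|\lambda_\nu\|\le(m\sqrt{d'})^{|\nu|}$. There are at most $(d')^i$ multi-indices of order $i$. ∎

A *layer* has a key $S$ and a scale $t\le1/(4B)$, and is either *plain* or *masked*. Given an input $u\in\mathbb B^{d'}$, it first produces an offset $z\in\mathbb B^{d'}$. A plain layer sets $z=tu$.

For a masked layer, let $\Xi$ be the sum of the measure $\sum_{2\le|\nu|\le m}t^{|\nu|}|\lambda_\nu|$ and its reflection through the origin. The mass $\mu$ of $\Xi$ satisfies
$$\mu\le2\sum_{i\ge2}(Bt)^i\le3B^2t^2.$$
The layer draws $z$ from
$$(1-\mu)\,\delta_{tu}+\Big[\,\Xi-(1-\mu)\sum_{2\le|\nu|\le m}t^{|\nu|}u^\nu\lambda_\nu\Big].\tag{8}$$
The bracket is a nonnegative measure, because $|u^\nu|\le1$. It has mass $\mu$ and mean zero, because $\Xi$ is symmetric and these $\lambda_\nu$ annihilate affine functions. Thus (8) is a probability measure. We say that the mask *fires* when $z$ is drawn from the bracket. This has probability $\mu$ for every input.

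Let $\psi$ be a polynomial of degree at most $m$ with homogeneous parts $\psi_i$. Under (8),
$$\mathbb E[\psi(z)\mid u]=(1-\mu)\big(\psi_0+t\psi_1(u)\big)+\int\psi\,d\Xi.\tag{9}$$

Either kind of layer then draws a fresh $r$ and outputs $u'$. It also maps a parameter $\vartheta\in\mathbb B^{d'}$ to $\vartheta'$, where
$$u'=\frac{(r,\ z+Sr)}{2d},\qquad\vartheta'=\frac{(-S^\top\vartheta,\ \vartheta)}{2d},\qquad\text{so that}\quad \vartheta'^\top u'=\frac{\vartheta^\top z}{4d^2}.\tag{10}$$
Both $u'$ and $\vartheta'$ lie in $\mathbb B^{N+d'}$. If $u$ has mean zero, then so does $u'$, for every value of $S$.

**Lemma EC.3.** Let $u$ have mean zero, and suppose that neither its law nor $\vartheta$ depends on $S$. Let $u'_\circ$ be the output of the layer on input $0$. Let $|g|\le1$, and take all expectations conditionally on $S$.

(a) $\|\mathbb Eg(u')-\mathbb Eg(u'_\circ)\|_S$ is at most $6\varepsilon$ for a masked layer, and at most $6\varepsilon+3B^2t^2$ for a plain layer.

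(b) $\|\mathbb E[g(u')\,\vartheta'^\top u']\|_S\le3\varepsilon+6B^2t^2$ for both kinds of layer.

*Proof.* Extend $g$ by zero outside the unit ball. Apply Lemma EC.1 to $F(z)=\mathbb E_r\,g\big((r,z+Sr)/(2d)\big)$. The resulting $\psi$ satisfies $\|\psi(z)\|_S\le2$ on the ball. By Lemma EC.2, $\|\psi_i(u)\|_S\le2B^i$ for every $u$ in the ball.

(a) Replacing $F$ by $\psi$ in both expectations costs at most $6\varepsilon$. For a masked layer, the two expectations of $\psi$ agree, by (9) and $\mathbb Eu=0$. For a plain layer, they differ by $\sum_{i\ge2}t^i\,\mathbb E\psi_i(u)$, whose norm is at most $3B^2t^2$.

(b) By (10), it suffices to bound $\mathbb E[F(z)\,\vartheta^\top z]$. The event that the mask fires contributes at most $\mu\le3B^2t^2$. Since $\mathbb Eu=0$, the rest has norm at most
$$\big\|\mathbb E[(F(tu)-\psi_0)\,t\,\vartheta^\top u]\big\|_S\le t(3\varepsilon+3Bt)\le3\varepsilon+3B^2t^2.\qquad∎$$

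### EC.1.3. Proof of Proposition 1

**Step 1: a criterion for (b).** Let $(\mathcal D,\theta)$ be a function of independent keys $S_1,\dots,S_\ell$, some of which may be unused. Write $P=P_{\mathcal D,b\theta}$ for $b\in[-1,1]$, and write $Pg$ for the mean of $g$ under $P$.

Suppose there are laws $P_1,\dots,P_\ell$ such that $P_j$ depends only on $S_1,\dots,S_j$ and not on $b$. Suppose also that
$$\|Pg-P_jg\|_{S_j}\le21\ell\xi\tau_j\tag{11}$$
for every $|g|\le1$, every $b$ and all fixed values of the other keys. We show that (b) follows.

We first use a standard computation (cf. Duchi et al. 2018). Let $Q$ be an $\alpha$-private randomizer, and let $Q_0$ be its output law on some fixed input. The density of $Q(\cdot\mid D)$ with respect to $Q_0$ lies in $[e^{-\alpha},e^\alpha]$. At a message $o$ it therefore equals $1+2\alpha g_o(D)$, for a function $g_o$ with $|g_o|\le1$. Bounding the KL divergence by the $\chi^2$ divergence gives
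$$\mathrm{KL}(QP_j\,\|\,QP)\le11\alpha^2\int(Pg_o-P_jg_o)^2\,Q_0(do).\tag{12}$$

Consider the *ideal experiment*, in which the users of round $j$ draw their data from $P_j$. Its transcript does not depend on $b$. Given the other keys, its transcript before round $j$ is also independent of $S_j$. The same is then true of the randomizers chosen for round $j$.

Apply the chain rule to the KL divergence of the ideal transcript from the real one. The expectations in the chain rule are under the ideal experiment. We may therefore average the terms of round $j$ over $S_j$, using (11) and (12). This gives
$$\mathbb E\,\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\sum_{j=1}^\ell(\alpha\tau_j)^{-2}\cdot11\alpha^2(21\ell\xi\tau_j)^2=4851\,\ell^3\xi^2.$$
By the Pinsker and Jensen inequalities, the expected total variation distance is at most $50\ell^{3/2}\xi\le\eta/2$. Applying this to $b$ and $-b$ proves (b).

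**Step 2: a rare-event instance.** Let $\theta=e_1$. Let $\phi=e_1$ with probability $\xi\tau_\ell$, and $\phi=0$ otherwise. Let every $P_j$ have $\phi=0$ and a uniform label. Then (11) holds, so this instance always satisfies (b).

If $\mathcal E_\ell\le\kappa\tau_\ell$, it also satisfies (a), because $\xi\tau_\ell\ge\mathcal E_\ell/\kappa^2$. From now on, assume that $\mathcal E_\ell>\kappa\tau_\ell$.

**Step 3: the layered instance.** Let $j_0$ attain the maximum in (2). Define
$$q=\xi\tau_{j_0-1},\qquad \rho=\frac{\tau_\ell}{\tau_{j_0-1}},\qquad s_{j_0}=\sqrt{\frac{\tau_{j_0}}{\tau_{j_0-1}}},\qquad s_j=\sqrt{\rho\,s_{j-1}}\quad(j_0<j\le\ell).$$
Then $1\ge s_{j_0}\ge\dots\ge s_\ell\ge\rho$, and
$$s_\ell/\rho=(s_{j_0}/\rho)^{2^{-(\ell-j_0)}}=\mathcal E_\ell/\tau_\ell>\kappa.$$

Layer $j_0$ is plain, with scale $t_{j_0}=4d^2s_{j_0}/\kappa$. Each layer $j>j_0$ is masked, with scale $t_j=4d^2s_j/s_{j-1}$. Since $s_j/s_{j-1}=\rho/s_j\le1/\kappa$, every layer satisfies $Bt_j\le4d^2B/\kappa\le\xi$.

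Put $\sigma_{j_0-1}=1$ and $\sigma_j=\prod_{i=j_0}^j t_i/(4d^2)=s_j/\kappa$ for $j\ge j_0$. Substitution gives
$$qB^2t_{j_0}^2\le\xi\tau_{j_0},\qquad q\,\sigma_{j-1}B^2t_j^2=\xi^2\tau_\ell\quad(j>j_0).\tag{13}$$

Start from a uniform sign $u_\ell\in\{\pm1\}$ and from $\vartheta_\ell=1$. For $j=\ell,\dots,j_0$, layer $j$ with key $S_j$ maps $(u_j,\vartheta_j)$ to $(u_{j-1},\vartheta_{j-1})$. Every $u_j$ has mean zero given the keys.

Set $\theta=\vartheta_{j_0-1}$. Set $\phi=u_{j_0-1}$ with probability $q$, and $\phi=0$ otherwise. Pad both vectors with zeros to dimension $d$, and let $\mathcal D$ be the law of $\phi$ given the keys.

With probability at least $1-3\ell\xi^2\ge1/2$, no mask fires. In that case (10) gives $|\theta^\top u_{j_0-1}|=\sigma_\ell$. Hence
$$\mathbb E_{\mathcal D}|\phi^\top\theta|\ge\frac{q\sigma_\ell}2=\frac{\xi\,\mathcal E_\ell}{2\kappa}\ge\frac{\mathcal E_\ell}{\kappa^2},$$
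which is (a).

**Step 4: verifying (11).** For $j<j_0$, let $P_j$ have $\phi=0$ and a uniform label. Then $|Pg-P_jg|\le2q\le2\xi\tau_j$.

For $j\ge j_0$, define $P_j$ by the same construction as $P$, but with input $0$ to layer $j$ and with an independent uniform label. This law depends only on $S_{j_0},\dots,S_j$.

Write $g(\phi,y)=g_0(\phi)+y\,g_1(\phi)$, where $|g_0|,|g_1|\le1$. Then
$$Pg-P_jg=(Pg_0-P_jg_0)+bq\,\mathbb E\big[g_1(u_{j_0-1})\,\theta^\top u_{j_0-1}\big].$$
We bound this by three contributions.

*The design.* Let $\tilde g_0(v)$ be the mean of $g_0(u_{j_0-1})$ when layers $j-1,\dots,j_0$ are run from $u_{j-1}=v$. This function is bounded by one and does not depend on $S_j$. Apply Lemma EC.3(a) to layer $j$ and $\tilde g_0$. Together with (13), it gives
$$\|Pg_0-P_jg_0\|_{S_j}\le q\big(6\varepsilon+3B^2t_{j_0}^2\mathbf 1\{j=j_0\}\big)\le9\xi\tau_j.$$

*Labels when an outer mask fires.* Suppose the smallest index of a firing mask is $i$, where $j_0<i<j$. By (10),
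$$|\theta^\top u_{j_0-1}|=\sigma_{i-1}|\vartheta_{i-1}^\top u_{i-1}|\le\sigma_{i-1}.$$
By (13), these events contribute at most $\sum_i3qB^2t_i^2\sigma_{i-1}\le3\ell\xi\tau_j$ in total.

*The remaining labels.* If no mask with index below $j$ fires, then $\theta^\top u_{j_0-1}=\sigma_{j-1}\vartheta_{j-1}^\top u_{j-1}$. Let $\tilde g_1(v)$ be the mean of $g_1(u_{j_0-1})$ times the indicator of this event, when the outer layers are run from $u_{j-1}=v$. This function is also bounded by one and does not depend on $S_j$. By Lemma EC.3(b) and (13), the contribution has norm at most
$$q\,\sigma_{j-1}(3\varepsilon+6B^2t_j^2)\le9\xi\tau_j.$$

The three contributions sum to at most $21\ell\xi\tau_j$, which proves (11). ∎

### EC.1.4. Proof of Theorem 1

Let $N$ be the largest odd integer not exceeding $\min\{(d-1)/k,\ 3+\ln n\}$. Apply Proposition 1 in dimension $kN+1$, padded with zeros, with $\ell=k$, $\eta=1/2$ and $\tau_1=\dots=\tau_k=\tau=1/(\alpha\sqrt n)$. Then
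$$L\le\mathrm{poly}(k,N)\,n^{8/(N-1)}\le\mathrm{poly}(k,\ln n)\,n^{Ck/d}.$$

For any $\hat f$, the $L_p(\mathcal D)$ errors under $\theta$ and $-\theta$ sum to at least $2\|\phi^\top\theta\|_{L_p(\mathcal D)}$. The average of the two risks is therefore at least $(1-\mathrm{TV})\|\phi^\top\theta\|_{L_p(\mathcal D)}$, where TV is the distance between the two transcripts. Since the $L_p$ norm dominates the $L_1$ norm, averaging over $(\mathcal D,\theta)$ gives
$$\mathfrak R_p(n,k)\ge\tau^{1-2^{-k}}/(2L).$$
The same argument on the instance of Step 2 gives $\mathfrak R_p(n,k)\ge(\xi\tau)^{1/p}/2$. The larger of the two bounds proves the theorem. ∎

**Remark EC.1 (Users who speak repeatedly).** Suppose each user may send a discrete message in every round. Suppose the likelihood of her messages, along any transcript, changes by a factor of at most $e^\alpha$ when her data change.

Given the transcript, the users remain independent. A user's posterior is $P$ reweighted by a function $f$ with values in $[e^{-1},1]$ that is determined by the transcript. Her next message is $2\alpha$-private. In round $j$ of the ideal experiment, use $P_j$ reweighted by the same $f$. For $|g|\le1$,
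$$\Big|\frac{P(fg)}{Pf}-\frac{P_j(fg)}{P_jf}\Big|\le e\,|(P-P_j)(fg)|+e\,|(P-P_j)f|.$$
Step 1 therefore holds with different absolute constants, and so does Theorem 1.

### EC.1.5. Proof of Theorem 2

**Lemma EC.4.** For all $\ell\ge1$, we have $\frac7{12}\beta_\ell\le\beta_{\ell+1}\le\frac34\beta_\ell$.

*Proof.* We use induction with the hypothesis $\frac43\beta_\ell\le\beta_{\ell-1}\le2\beta_\ell$, which holds for $\ell=1$. The term $j=\ell$ in (1) gives $\beta_{\ell+1}\ge(\beta_{\ell-1}+\beta_\ell)/4\ge\frac7{12}\beta_\ell$.

The upper bound is equivalent to $\beta_{j-1}+\beta_j\le(2^{\ell-j}+2)\beta_\ell$ for all $j\le\ell$. For $j=\ell$ this is part of the hypothesis. For $j<\ell$, the recursion defining $\beta_\ell$ gives
$$\beta_{j-1}+\beta_j\le2^{\ell-j+1}\beta_\ell-(2^{\ell-j}-2)\beta_{\ell-1}\le(2^{\ell-j}+2)\beta_\ell.\qquad∎$$

In particular, the accuracies in (3) are nonincreasing. Let $n_j=(\alpha\tau_j)^{-2}\le T$. Let $N$ be the largest odd integer not exceeding $\min\{d/k^2,\ 3+\ln T\}$.

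**The instance.** We place $k$ independent components on disjoint blocks of coordinates. They use at most $k^2N\le d$ coordinates in total. Component $1$ is one-dimensional, with $\mathcal D_1=\delta_1$ and $\theta_1=1$. For $j\ge2$, draw $(\mathcal D_j,\theta_j)$ from Proposition 1 with $\ell=j-1$, $\eta=1/(2k)$ and the accuracies (3). For a common $L\le\mathrm{poly}(k,\ln T)\,T^{Ck^2/d}$, every component satisfies
$$\mathbb E_{\mathcal D_j}|x^\top\theta_j|\ge\mathcal E_{j-1}/L.$$

The context $x$ is drawn from the uniform mixture of the $\mathcal D_j$. The actions are $a=\pm1$, with features $\phi(x,a)=ax$. The parameter is $\theta^*=k^{-1/2}(b_1\theta_1,\dots,b_k\theta_k)$, where the $b_j$ are independent uniform signs. The reward is $ay$, where $y\in\{\pm1\}$ has conditional mean $x^\top\theta^*$.

**Reduction to regression.** Let $J$ be the first index $j$ such that batch $j$ has length at least $n_j/k$. Such an index exists, because the lengths sum to $T$.

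Fix $j$ and condition on the parameters of all other components. Run the first $j-1$ batches, aborting before any batch $i$ of length at least $n_i/k$. This is a $(j-1)$-round protocol on samples from component $j$. Indeed, a user can keep her sample with probability $1/k$ and otherwise replace it with a draw from the other components. She then applies the action rule and the randomizer, and the composite map is $\alpha$-private.

By Proposition 1(b), the transcript laws $\mathbb P_+$ and $\mathbb P_-$ under $b_j=\pm1$ are within $\eta$ in expected total variation. For $j=1$ they are equal.

**Regret.** The transcript determines the event $\{J=j\}$ and, on that event, the action rules of batch $j$. Changing $b_j$ flips the optimal action on component $j$. So for any action rule, the one-period regrets under the two signs sum to at least $2k^{-3/2}\mathcal E_{j-1}/L$.

By (4), $n_j\mathcal E_{j-1}=R/\alpha^2$. The Bayes regret incurred in batch $j$ is therefore at least
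$$\frac{n_j}k\cdot\frac{\mathcal E_{j-1}}{k^{3/2}L}\cdot\mathbb E\int_{\{J=j\}}\min(d\mathbb P_+,d\mathbb P_-)\ \ge\ \frac{R}{\alpha^2k^{5/2}L}\big(\Pr[J=j]-\eta\big).$$
Summing over $j$ gives regret at least $R/(2\alpha^2k^{5/2}L)$. ∎

## EC.2. Proofs of upper bounds

### EC.2.1. Proof of Lemma 1

Projection onto the positive semidefinite cone does not increase the Frobenius error. Hence
$$\pm(W_i-W_{i-1}-M_i)\preceq W_{i-1}/(2\ell).$$
Summing over $i\le j$ and using $W_{i-1}\preceq W_j$, we obtain
$$\tfrac12W_j\preceq I+\sum_{i\le j}M_i\preceq\tfrac32W_j.\tag{14}$$
It follows that $\int\omega_jw_j^2=\operatorname{tr}(W_j^{-1}M_j)\le2d$, which is (ii).

For (i), the group means in Step 3 sum to $Z\theta^*$, so $\|\hat\zeta-Z\theta^*\|\le1$. Therefore
$$\|\hat Z\hat\theta-\hat\zeta\|\le\|\hat Z\theta^*-\hat\zeta\|\le2.$$
The error $v=\hat\theta-\theta^*$ thus satisfies $\|Zv\|\le4$. Let $X=\|W_\ell^{1/2}v\|$. Since $Z=W_{\ell-1}^{-1/2}\sum_jM_j$, inequality (14) gives
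$$\tfrac12X^2\le\|v\|^2+(W_{\ell-1}^{1/2}v)^\top Zv\le4+4X.$$
Hence $X\le9$, and (i) follows from the Cauchy–Schwarz inequality.

For (iii), let $U_j=\int_jw_j$. By the Cauchy–Schwarz inequality and (ii),
$$U_j^2\le2d\int_j\big(\tau_\ell w_{j-1}+\tau_jw_{j-1}^2+c_j\big).$$
For $j=1$, this gives $U_1^2\le6dA\tau_1\le K\tau_0\tau_1$.

For $j\ge2$, the active sets are nested, so $\omega_{j-1}\ge1/(3\tau_{j-1})$ wherever $a\in\mathcal A_j(x)$ and $\phi\ne0$. By (ii), $\int_jw_{j-1}^2\le6d\tau_{j-1}$. Therefore
$$U_j^2\le2d\big(\tau_\ell U_{j-1}+6d\,\tau_{j-1}\tau_j+A\tau_j^2\big)\le K\max\{\tau_\ell U_{j-1},\ \tau_{j-1}\tau_j\}.$$
Put $V_j=U_j/(K\tau_\ell)$. Then $V_1^2\le\tau_0\tau_1/\tau_\ell^2$, and $V_j^2\le\max\{V_{j-1},\ \tau_{j-1}\tau_j/\tau_\ell^2\}$ for $j\ge2$. Unrolling this recursion gives $V_\ell\le\mathcal E_\ell/\tau_\ell$. ∎

### EC.2.2. Proof of Theorem 3

Run $\mathrm{RPR}_k$ with $A=1$, $c_j=0$, $\delta=1/n$ and $\tau_1=\dots=\tau_k=\tau$. Take $\tau=\sqrt{k\Lambda}/(\alpha\sqrt n)$, where $\Lambda=\mathrm{poly}(d,k,\ln n)$, so that at most $n$ users are needed. If $\tau>1$, the zero estimator already satisfies the theorem.

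Assume the estimates are accurate. Where $\phi\ne0$ we have $\omega_j\ge1/(2\tau w_{j-1})$. With the convention $0/0=0$, Lemma 1(ii) gives
$$\mathbb E[w_j^2/w_{j-1}]\le4d\tau.$$

Let $p_k=1/(1-2^{-k})$ and $\pi_j=2^{j-1}/(2^k-1)$, so that $\sum_j\pi_j=1$. In the product $\prod_j(w_j^2/w_{j-1})^{\pi_j}$, the powers of $w_1,\dots,w_{k-1}$ cancel. What remains is $w_k^{p_k}w_0^{-\pi_1}\ge w_k^{p_k}$. Hölder's inequality then gives
$$\mathbb E\,w_k^{p_k}\le4d\tau.$$

For $p\le p_k$, it follows that $\|w_k\|_{L_p}\le(4d\tau)^{1-2^{-k}}$. For $p\ge p_k$, the bound $w_k\le1$ gives $\|w_k\|_{L_p}\le(4d\tau)^{1/p}$. By Lemma 1(i), the prediction error is at most $9\|w_k\|_{L_p}$. The failure event adds at most $2/n$ to the risk. ∎

### EC.2.3. Proof of Theorem 4

Each user sends at most one $\alpha$-private message, and every rule used in a batch depends only on earlier batches. So Algorithm 2 is a $k$-batch policy. Take $\Lambda=\mathrm{poly}(d,A,k,\ln T)$ large enough for all copies. Then batch $\ell$ has length at most $k\Lambda(\alpha\tau_\ell)^{-2}$. For the last batch this follows from (4).

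Some estimate is inaccurate with probability at most $1/T$, which adds at most $2$ to the regret. We bound the expected regret of batch $\ell$ conditionally on a history in which all earlier estimates are accurate.

**Invariants.** We claim that, for every $j\le\ell$, the set $\mathcal A_j(x)$ contains every optimal action, and
$$\Delta(x,a)\le36KR\,c_j(x)\quad\text{for }a\in\mathcal A_j(x),\qquad\mathbb E_xc_j(x)\le\tau_j^2.\tag{15}$$
The input requirement of RPR always holds, since $c_j\le1/R\le\tau_j$.

For $j=1$, the claim holds because $\Delta\le2$ and $\tau_1^2=1/R$. Assume it up to index $j<\ell$, and let $w$ be the width returned by $\mathrm{RPR}_j$. By Lemma 1(i), an optimal action $a^*$ survives the elimination step. Every surviving action $a$ satisfies
$$\Delta(x,a)\le18w(x,a)+18w(x,a^*)\le36KR\,c_{j+1}(x).$$
By Lemma 1(iii) and (4),
$$\mathbb E_xc_{j+1}(x)\le\frac{\int_jw}{KR}\le\frac{\mathcal E_j}R=\tau_{j+1}^2.$$
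This proves the claim.

**Unforced actions.** By (15), their expected regret in batch $\ell$ is at most
$$k\Lambda(\alpha\tau_\ell)^{-2}\cdot36KR\,\tau_\ell^2=36k\Lambda KR/\alpha^2.$$

**Forced actions.** Only $\mathrm{RPR}_\ell$ forces actions in batch $\ell$, and we now use its quantities $G$, $\omega_j$ and $w_j$. Group $(a,h)$ has at most $\Lambda4^h/\alpha^2$ members. On $\mathcal X_{a,h}$ we have $4^h\le1+4\|G\|^2$. The expected regret of forced actions is therefore at most
$$\frac\Lambda{\alpha^2}\int(1+4\|G\|^2)\Delta\ \le\ \frac\Lambda{\alpha^2}\Big(2A+4\ell\sum_{j\le\ell}\int\omega_j^2\,w_{\ell-1}^2\,\Delta\Big).$$

For $j<\ell$, (5) and (15) give $\omega_j\Delta\le36KR$. Moreover $w_{\ell-1}\le w_j$. By Lemma 1(ii), the $j$th integral is at most $72dKR$.

For $j=\ell$, we have $\omega_\ell w_{\ell-1}\le1/\tau_\ell$. By (15), the integral is at most $\tau_\ell^{-2}\int_\ell\Delta\le36AKR$.

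Each batch thus contributes at most $\mathrm{poly}(d,A,k,\ln T)\,R/\alpha^2$. Summing over the $k$ batches and substituting $R=(\alpha^2T)^{\gamma_k}$ completes the proof. ∎
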